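# A short convergence proof for an active set quasi-Newton method with projection step

Claude

*Autonomous unpublished manuscript*

**Abstract:** We give a short, self-contained proof of the global convergence theorem of Yu and Li for their active set quasi-Newton method for bound constrained monotone equations. We assume that the mapping is continuous and monotone on $\mathbb R^n$ and has a feasible zero, that the quasi-Newton matrices are positive semidefinite and bounded, and that the parameters satisfy $\sup_k\mu_k<\infty$ and $\inf_k(1-\rho_k)\mu_k>0$. One inequality shows both that the line search terminates and that accumulation points are solutions. The proof needs no Lipschitz constant, no lower bound on the step sizes and no limits of search directions. Two examples show that the theorem fails if monotonicity holds only on the feasible set, or if $\mu_k$ may tend to zero.

**Keywords:** monotone equations; bound constraints; quasi-Newton method; hyperplane projection; global convergence

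**Mathematics Subject Classification:** 65K05, 90C30

## 1. Introduction

This paper concerns the problem

$$F(x)=0,\qquad x\in\Omega:=\{x\in\mathbb R^n\mid l_i\le x_i\le u_i,\ i=1,\dots,n\},\tag{1.1}$$

where $F:\mathbb R^n\to\mathbb R^n$ is continuous and $-\infty\le l_i<u_i\le+\infty$. The case of interest is that of a monotone mapping, that is, $\langle F(x)-F(y),x-y\rangle\ge0$ for all $x,y\in\mathbb R^n$.

For $\Omega=\mathbb R^n$, Solodov and Svaiter [1] combined a regularized Newton direction with a projection onto a hyperplane that separates the iterate from the solutions. Their scheme has been adapted to convex constraints [2] and to quasi-Newton directions [3], and general frameworks are given in [4, 5]. Yu and Li [6] introduced an active set version, in which a linear system is solved only for the variables that are away from their bounds. Their main result [6, Lemma 3.3] is that the whole sequence of iterates converges to a solution, provided that $F$ is monotone and Lipschitz continuous, the matrices are positive definite and bounded, and the parameters stay in suitable intervals. It rests on a boundedness result [6, Theorem 3.2] whose proof is omitted there.

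Convergence proofs for these methods have two stages. The first shows that the distance to each solution decreases and that the displacement $p^k=\alpha_kd^k$ accepted by the line search tends to zero. The second must pass from the displacement to the residual $F(x^k)$, although the step size $\alpha_k$ may be small. Two arguments are in common use for the second stage.

The first is indirect. One supposes that the residuals stay away from zero, deduces that $\alpha_k\to0$, extracts limits of the iterates and of the directions, and obtains two incompatible inequalities in the limit. This is the argument of [1], [7, Theorem 4.1] and [8, Theorem 1]. It is also that of [6], where limits of two parameter sequences are needed as well. The second argument assumes that $F$ is Lipschitz continuous and derives a lower bound for $\alpha_k$; see [8, Lemma 7 and Theorem 2] and [9].

We replace these arguments by the estimate

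$$\|d^k\|\le\|p^k\|+C\,\|F(x^k+p^k/\beta)-F(x^k)\|,\tag{1.2}$$

where $\beta$ is the backtracking factor and $C$ is a constant. It comes out of the computation that shows the line search to be finite. Its right side tends to zero along every convergent subsequence of iterates, so the second stage needs no further estimate. We also observe that the rule for the active variables is itself an inexact regularized Newton equation. This removes the separate estimates for active and inactive variables in [6, (3.4) and (3.9)–(3.14)].

The ingredients are classical. The first stage (Lemma 3.2) and the passage from a subsequence to the whole sequence follow [1]. The subtraction behind (1.2) is the usual first step toward a step size bound; we stop before a Lipschitz constant is introduced. Continuity has been used in a similar way to analyze backtracking in splitting methods, by Tseng [10] and by Johnstone and Eckstein [11]. Convergence without Lipschitz continuity is also known for related projection methods [1, 7, 8]. Our contribution is the shorter route to the theorem of [6].

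Section 2 recalls the algorithm, and Section 3 contains the complete proof. Section 4 gives two examples concerning the hypotheses, and Section 5 concludes. We write $\|\cdot\|$ for the Euclidean norm and the induced matrix norm, $E$ for an identity matrix, and $S$ for the solution set of (1.1).

## 2. Algorithm

Let $P_\Omega$ be the Euclidean projection onto $\Omega$. It moves each coordinate to the nearest point of its interval, so

$$\|P_\Omega(x)-y\|\le\|x-y\|\qquad\text{for all }x\in\mathbb R^n,\ y\in\Omega.\tag{2.1}$$

Fix $c>0$ and $0<\delta\le\frac12\min_i(u_i-l_i)$. At an iterate $x^k$, the active set $\mathcal A_k$ consists of the indices $i$ with

$$\min\{x_i^k-l_i,\ u_i-x_i^k\}\le\min\Big\{\delta,\ c\sqrt{\|F(x^k)\|}\Big\},$$

and $\mathcal I_k$ consists of the remaining indices. We denote by $\widehat B_k$ the principal submatrix of $B_k$ indexed by $\mathcal I_k$.

**Algorithm 2.1** (Yu and Li [6]).

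**(S.0)** Take $x^0\in\Omega$, a matrix $B_0$, numbers $\beta,\lambda\in(0,1)$ and $\varepsilon\ge0$, and sequences $\mu_k>0$ and $\rho_k\in[0,1)$. Write $\sigma_k:=(1-\rho_k)\mu_k$, and start with $k=0$.

**(S.1)** Terminate if $\|F(x^k)\|\le\varepsilon$.

**(S.2)** Determine $d^k$ from

$$d^k_{\mathcal A_k}=-F_{\mathcal A_k}(x^k)/\sigma_k,\tag{2.2}$$

$$(\widehat B_k+\mu_kE)\,d^k_{\mathcal I_k}=-F_{\mathcal I_k}(x^k)+e_k,\qquad\|e_k\|\le\rho_k\mu_k\|d^k_{\mathcal I_k}\|.\tag{2.3}$$

**(S.3)** Let $\alpha_k$ be the largest $t\in\{1,\beta,\beta^2,\dots\}$ with

$$-\langle F(x^k+td^k),d^k\rangle\ge\lambda\sigma_k\|d^k\|^2.\tag{2.4}$$

Put $p^k:=\alpha_kd^k$ and $z^k:=x^k+p^k$.

**(S.4)** Put

$$v^k:=\frac{F(z^k)}{\|F(z^k)\|},\qquad h_k:=\langle v^k,x^k-z^k\rangle,\qquad x^{k+1}:=P_\Omega(x^k-h_kv^k).\tag{2.5}$$

**(S.5)** Choose $B_{k+1}$, increase $k$ by one, and return to (S.1).

In [6], the new matrix is given by the BFGS formula

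$$B_{k+1}=B_k-\frac{B_ks_ks_k^TB_k}{s_k^TB_ks_k}+\frac{y_ky_k^T}{y_k^Ts_k},\tag{2.6}$$

with $s_k=x^{k+1}-x^k$ and $y_k=F(x^{k+1})-F(x^k)$. Our proof depends neither on this formula nor on the rule that selects $\mathcal A_k$.

The two parts of (S.2) can be merged. Equation (2.2) says that $\mu_kd^k_{\mathcal A_k}=-F_{\mathcal A_k}(x^k)+\rho_k\mu_kd^k_{\mathcal A_k}$, which has the form (2.3) with a zero matrix. List the active indices first, and set $G_k:=\operatorname{diag}(0,\widehat B_k)$ and $r^k:=(\rho_k\mu_kd^k_{\mathcal A_k},e_k)$. Then

$$-F(x^k)=(G_k+\mu_kE)d^k-r^k,\qquad\|r^k\|\le\rho_k\mu_k\|d^k\|.\tag{2.7}$$

Thus $d^k$ is an inexact Newton direction of the kind used in [1].

## 3. Convergence

The following hypotheses are in force throughout this section.

**Assumption:**

**(H1)** $F$ is continuous, $S\ne\emptyset$, and $\langle F(z),z-\bar x\rangle\ge0$ for all $z\in\mathbb R^n$ and $\bar x\in S$.

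**(H2)** Each $B_k$ is positive semidefinite, and there are constants $\sigma,K>0$ such that $\sigma_k\ge\sigma$ and $\|B_k\|+2\mu_k\le K$ for all $k$.

These hypotheses cover the setting of [6]. The inequality in (H1) holds for every monotone $F$; a condition of this type is used in [12]. In [6], the matrices are positive definite with $\|B_k\|\le\kappa$, and the parameters satisfy $\rho_k\le\overline\rho<1$ and $\underline\mu\le\mu_k\le\overline\mu$. Hence (H2) holds with $\sigma=(1-\overline\rho)\underline\mu$ and $K=\kappa+2\overline\mu$.

Here we make explicit three things that are used tacitly in [6]: a solution exists, monotonicity applies also at trial points outside $\Omega$, and $\underline\mu>0$. The first is implied by the conclusion of the theorem. Section 4 shows that the theorem is false if either of the other two is omitted.

Taking the inner product of (2.7) with $d^k$, and taking norms in (2.7), we get

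$$-\langle F(x^k),d^k\rangle\ge\sigma_k\|d^k\|^2,\qquad\|F(x^k)\|\le K\|d^k\|.\tag{3.1}$$

We begin with the line search.

**Lemma 3.1.** *Under (H1) and (H2), every step of Algorithm 2.1 can be carried out, and*

$$\|d^k\|\le\|p^k\|+\frac{\|F(x^k+p^k/\beta)-F(x^k)\|}{(1-\lambda)\sigma}.\tag{3.2}$$

*Proof.* The matrix in (2.3) is positive definite, so (2.3) is solvable, for instance with $e_k=0$. If the algorithm has not terminated, then $d^k\ne0$ by (3.1).

For any $t$ that violates (2.4), the first inequality of (3.1) gives $\langle F(x^k+td^k)-F(x^k),d^k\rangle>(1-\lambda)\sigma_k\|d^k\|^2$. By the Cauchy–Schwarz inequality,

$$\|F(x^k+td^k)-F(x^k)\|>(1-\lambda)\sigma\|d^k\|.\tag{3.3}$$

The left side tends to zero with $t$, so every small $t>0$ satisfies (2.4). Thus $\alpha_k$ exists, and $F(z^k)\ne0$ by (2.4). If $\alpha_k=1$, then (3.2) holds because $d^k=p^k$. Otherwise it follows from (3.3) with $t=\alpha_k/\beta$. □

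Next comes the separation argument of [1].

**Lemma 3.2.** *Let (H1) and (H2) hold, and let Algorithm 2.1 generate an infinite sequence. Then $\|x^k-\bar x\|$ is nonincreasing for every $\bar x\in S$, the sequences $\{x^k\}$ and $\{z^k\}$ are bounded, and $p^k\to0$.*

*Proof.* By (2.4) and $\alpha_k\le1$,

$$h_k\|F(z^k)\|=-\alpha_k\langle F(z^k),d^k\rangle\ge\lambda\sigma\|p^k\|^2.\tag{3.4}$$

In particular, $h_k\ge0$. For $\bar x\in S$, (H1) gives $\langle v^k,x^k-\bar x\rangle=h_k+\langle v^k,z^k-\bar x\rangle\ge h_k$. Hence, by (2.1),

$$\|x^{k+1}-\bar x\|^2\le\|x^k-\bar x-h_kv^k\|^2\le\|x^k-\bar x\|^2-h_k^2.\tag{3.5}$$

So $\|x^k-\bar x\|$ is nonincreasing, $\{x^k\}$ is bounded, and $h_k\to0$. By (3.1), $\|p^k\|\le\|d^k\|\le\|F(x^k)\|/\sigma$. Since $F$ is bounded on bounded sets, $\{z^k\}$ and $\{F(z^k)\}$ are bounded. Now (3.4) gives $p^k\to0$. □

The convergence theorem follows at once.

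**Theorem 3.3.** *Under (H1) and (H2), every infinite sequence $\{x^k\}$ generated by Algorithm 2.1 converges to a point $x^*\in\Omega$ with $F(x^*)=0$.*

*Proof.* By Lemma 3.2, some subsequence of $\{x^k\}$ converges to a point $x^*\in\Omega$, and $x^k+p^k/\beta\to x^*$ along the same subsequence. Along it, $d^k\to0$ by (3.2) and continuity, so $F(x^*)=0$ by (3.1). Thus $x^*\in S$. The sequence $\|x^k-x^*\|$ is therefore nonincreasing, and since a subsequence tends to zero, the whole sequence does. □

**Remark 3.4.** For $\varepsilon>0$, Theorem 3.3 implies that the algorithm terminates after finitely many iterations. Also, (2.1) and (2.5) give $\|x^{k+1}-x^k\|\le h_k$. Hence (3.5) contains the remaining assertions of [6, Theorem 3.2] for $\bar x\in S$:

$$\|x^{k+1}-\bar x\|^2\le\|x^k-\bar x\|^2-\|x^{k+1}-x^k\|^2,\qquad\|x^{k+1}-x^k\|\to0.$$

## 4. Numerical examples

The two examples below are computed exactly. They are not needed for the proof, but they justify our reading of the hypotheses of [6]. In both, $F$ is continuously differentiable and Lipschitz continuous on the whole space, and $0\in S$. We take $\rho_k=\frac12$, $e_k=0$, $B_0=E$ and $\varepsilon<1$, and we use the update (2.6). The numbers $\beta,\lambda\in(0,1)$ are arbitrary.

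**Example 4.1** (Monotonicity on $\Omega$ alone is not enough). The monotonicity condition [6, (3.2)] is printed for points of $\Omega$, but $z^k$ need not be feasible. Let

$$\Omega=[-1,1],\qquad F(x)=\sin(\pi x/2),\qquad\mu_k=\tfrac12,\qquad x^0=1.$$

Then $F$ is increasing on $\Omega$, and $\sigma_k=\frac14$. If $x^k=\pm1$, the only index is active, $F(x^k)=x^k$, and $d^k=-4x^k$. Since $F(-3x^k)=x^k$, the test (2.4) with $t=1$ reads $4\ge4\lambda$. Therefore $z^k=-3x^k$ and $x^{k+1}=P_\Omega(z^k)=-x^k$. Moreover $y_k=s_k$, so $B_k=1$ for all $k$. The iterates alternate between $1$ and $-1$.

**Example 4.2** (The condition $\underline\mu>0$ cannot be omitted). Let $\Omega=\mathbb R^2$, so that no index is active, and let

$$F(x)=\big(x_1-\varphi(x_2),\ \varphi(x_2)\big),\qquad
\varphi(t)=\begin{cases}0,&t\le\frac12,\\(2t-1)^2,&\frac12\le t\le1,\\4t-3,&t\ge1.\end{cases}$$

This mapping is monotone on $\mathbb R^2$. Indeed, $q:=\varphi'(x_2)$ lies in $[0,4]$, and

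$$\langle F'(x)w,w\rangle=(w_1-qw_2/2)^2+q(1-q/4)w_2^2\ge0.$$

Take $\mu_0=1$, $\mu_{k+1}=\mu_k^2/(1+\mu_k)$ and $x^0=(2,1)$. Then $0<\mu_{k+1}\le\mu_k/2$. We show by induction that $x^k=(1+\mu_k,1)$ and $B_k=E$. If this holds for $k$, then

$$d^k=-\frac{(\mu_k,1)}{1+\mu_k},\qquad x^k+d^k=\Big(1+\mu_{k+1},\frac{\mu_k}{1+\mu_k}\Big),\qquad F(x^k+d^k)=(1+\mu_{k+1},0).$$

Since $\|d^k\|\le1$ and $-\langle F(x^k+d^k),d^k\rangle\ge\mu_k/2=\sigma_k$, the unit step is accepted. Formula (2.5) gives $x^{k+1}=(1+\mu_{k+1},1)$. Again $y_k=s_k\ne0$, so $B_{k+1}=E$. Hence $x^k\to(1,1)$, where $F$ takes the nonzero value $(0,1)$.

## 5. Conclusions

Under (H1) and (H2), the convergence of the method of Yu and Li follows from the classical separation argument and the estimate (3.2). The identity (2.7) removes the active set from the analysis. Estimate (3.2) takes the place of both the limiting argument for the directions and the lower bound on the step sizes. The proof uses neither differentiability nor Lipschitz continuity of $F$, and it allows positive semidefinite matrices. As in [6], boundedness of the matrices is a hypothesis, and we have not examined when the update (2.6) guarantees it.
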